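# Relaxed Initialization Undoes Secure Aggregation: The Global Models of FedInit Identify Every Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) with secure aggregation discloses only the average of the local models. *FedInit* modifies *FedAvg* by starting each client from a point that depends on its previous local model. It sends no additional message, and we ask whether it reveals additional information. We prove that it generically reveals the entire loss function of every client, for any number of clients and local steps. For analytic, possibly non-convex losses, the averages determine each client's local training map up to a translation. Under interpolation or a full-rank condition they determine the losses themselves. Under interpolation, a passive observer obtains the losses from a single infinite run, bounded in expectation, whose global models carry Gaussian noise of any positive variance. For least squares with total rank $n$ in dimension $d$, the first $4n+2$ global models of a noiseless run suffice. With noise, $\exp(\widetilde\Theta(n/d))$ rounds are sufficient and, in general, necessary, so the attack is polynomial for over-parameterized models. Without relaxed initialization, least-squares clients cannot be identified in any number of rounds.

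## 1 Introduction

In the FL paradigm of McMahan et al. (2017), clients train locally and a server averages their models. Secure aggregation (Bonawitz et al., 2017) hides each summand and releases only the mean. Its purpose is to let the participants learn about the population without learning what an individual client holds.

Local training on heterogeneous data causes client drift. To counter it, Sun et al. (2023) and Shen et al. (2026) study the personalized relaxed initialization (RI). Each client starts from $w^t+\beta(w^t-w_{i,K}^{t-1})$, where $w^t$ is the global model and $w_{i,K}^{t-1}$ is the client's last local model. The resulting method, *FedInit*, exchanges the same kinds of messages as *FedAvg* and is fully compatible with secure aggregation.

**Motivation.** Equal communication suggests equal privacy. However, a client under RI feeds its own output back into its own training. A change of the global model therefore passes through the same private map once, twice, three times, and so on. *FedAvg* averages after every pass, so it exposes powers of an average. *FedInit* exposes averages of powers, and power sums can determine their summands. We ask: *what do the global models of FedInit reveal about an individual client, and after how many rounds?*

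Our contributions are as follows.

- We prove a nonparametric identification theorem. Although all clients receive the same model in every round, the averages identify each of their non-convex losses, under a generic spectral condition together with interpolation or full rank.
- We show that passive observation suffices under interpolation. For least squares we give an explicit reconstruction from $4n+2$ global models of a noiseless run.
- We determine the number of rounds needed under noise, up to logarithmic factors in the exponent. It is governed by the load $n/d$, so a large number of clients gives only polynomial protection when the model is large.

## 2 Related Work

**Relaxed Initialization in FL.** Sun et al. (2023) introduce *FedInit*, and Shen et al. (2026) study its optimization and generalization errors. Li et al. (2024) carry RI to decentralized training, and Sun and Tao (2026) place it in a broader account of consistency. We know of no earlier analysis of what RI discloses.

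**Privacy of Secure Aggregation.** An objective can be reconstructed from an individual agent's iterates or messages (Farokhi et al., 2015; Driouich et al., 2022). Private values can also be reconstructed from neighbors' gossip messages (El Mrini et al., 2024). Secure aggregation removes these observations. Known attacks on it use changing participation (Lam et al., 2021; So et al., 2023), different models for different clients (Pasquini et al., 2022), or a modified architecture (Fowl et al., 2022). The closest work is Marchand et al. (2023), whose observer is passive and whose clients all participate. Their attack recovers and groups part of the samples, using a fully connected ReLU first layer and a prior on the data. Elkordy et al. (2023) bound the leakage of *FedSGD* per round by a quantity inversely proportional to the number of clients. Our results recover every client, assume no architecture, and come with a lower bound on the number of rounds.

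**System Identification.** Ensemble observability (Zeng et al., 2016; Chen, 2018) recovers the states of known systems from aggregate outputs, whereas our systems are unknown. Separating parallel branches by linearizing at several operating points appears in Schoukens et al. (2015). We also use Prony's method, Hankel pencils (Ho and Kalman, 1966; Hua and Sarkar, 1990), the small-ball analysis of regression (Simchowitz et al., 2018), and standard volume estimates for algebraic sets (Yomdin and Comte, 2004). Lemma 5 is in the spirit of the block Krylov bounds of Peng and Vempala (2021).

## 3 Methodology

### 3.1 Preliminaries

There are $C\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and mean $f$. All clients participate in every round and take $K$ full-gradient steps of size $\eta$. Their local training maps are $U_i=(\mathrm{id}-\eta\nabla f_i)^{\circ K}$. Writing $x_i^t$ for the stored model $w_{i,K}^{t-1}$, *FedInit* is

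$$x_i^0=w^0,\qquad x_i^{t+1}=F_{i,w^t}(x_i^t),\qquad F_{i,w}(x)=U_i\big((1+\beta)w-\beta x\big).\tag{1}$$

Secure aggregation releases $\bar x^{t+1}=\frac1C\sum_i x_i^{t+1}$. The parameters $C,K,\eta,\beta$ are public. We distinguish two kinds of access.

- The **response** is the family of maps $(w^0,\dots,w^t)\mapsto\bar x^{t+1}$. It is all that a server can learn if it must send the same model to every client.
- An **honest run** is one sequence $w^{t+1}=\bar x^{t+1}+\sigma\xi^{t+1}$, with independent $\xi^t\sim\mathcal N(0,I)$ and $\sigma\ge0$. Every participant sees it, even if the server is trusted.

In the **least-squares model**,

$$f_i(w)=\tfrac12(w-w^\star)^\top A_i(w-w^\star),\qquad A_i=X_i^\top X_i/S,\qquad X_i\in\mathbb R^{S\times d},$$

with $\eta\|A_i\|<1$ and $w^\star$ unknown. The labels are thus realizable, which is automatic for generic features when $CS\le d$. We write

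$$r=\min(S,d),\qquad n=Cr,\qquad B_i=(I-\eta A_i)^K,\qquad Q_k=\frac1C\sum_iB_i^k,\qquad D=\|w^0-w^\star\|.$$

### 3.2 Unmixing the Clients

Suppose that $F_{i,w}$ is a contraction, with fixed point $R_i(w)$. Set

$$Y_i(w)=(1+\beta)w-\beta R_i(w),\qquad J_i(w)=\mathrm DU_i(Y_i(w)).$$

Broadcast $w$ for a long time, then $v$ once, and then $w$ for $k$ more rounds. As the first phase lengthens, the final aggregate tends to the **pulse response**

$$\Psi_k(v,w)=\frac1C\sum_iF_{i,w}^{\circ k}\big(F_{i,v}(R_i(w))\big).$$

The chain rule gives

$$\mathrm D_v\Psi_k(w,w)=(1+\beta)(-\beta)^k\cdot\frac1C\sum_iJ_i(w)^{k+1}.\tag{2}$$

For $\beta=0$ only the mean Jacobian is visible. For $\beta>0$ all power sums are visible, and the following condition lets us undo them.

**Definition 1 (Separation).** Square matrices $P_1,\dots,P_C$ of ranks $r_i\ge1$ are *separated* if:

- each $P_i$ has $r_i$ nonzero complex eigenvalues;
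- these $\sum_ir_i$ eigenvalues $p_a$ are all distinct;
- their spectral projectors satisfy $\operatorname{tr}(\Pi_a\Pi_b)\ne0$ whenever $a$ and $b$ belong to different matrices.

> **Algorithm 1: Unmix**
>
> **Input:** $N_k=\sum_iP_i^k$ for $k\ge1$.
>
> 1. Read off the poles $p_a$ and residues $p_a\Pi_a$ of the rational function $\sum_{k\ge1}N_kz^{-k}$.
> 2. Put $a\ne b$ in the same group when $\operatorname{tr}(\Pi_a\Pi_b)=0$.
> 3. Output $\sum_ap_a\Pi_a$ over each group.

We apply it to $P_i=I-J_i(w)$, whose power sums are linear combinations of the identity and those in (2).

For a scalar example, take $C=2$, $w^\star=0$ and $w^0=1$. Then $w^1=Q_1$ and $w^2=(1+\beta)Q_1^2-\beta Q_2$. The pairs $(B_1,B_2)=(0.2,0.8)$ and $(0.4,0.6)$ produce the same *FedAvg* run forever. With $\beta=0.1$ they give $w^2=0.241$ and $w^2=0.249$.

## 4 Theoretical Analysis

We first record what *FedAvg* hides. We then state the assumptions, the identification theorems and the bounds on the number of rounds. Proofs are in Appendices A and B.

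### 4.1 The FedAvg Baseline

**Proposition 1.** *Let $\beta=0$. If $K=1$, the response depends on the losses only through $f$. In the least-squares model, for any $K$, it depends only on $w^\star$ and $Q_1$. When $n\le d$, almost every such federation lies in an $n(n-r)/2$-dimensional family of distinct federations with the same response.*

Neither chosen broadcasts nor unlimited precision can distinguish these federations.

### 4.2 Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is real-analytic and $L$-smooth. Each $f_i$, and $f$, has a stationary point. Moreover $0<\eta L<1$, $\beta>0$ and $\gamma:=\beta(1+\eta L)^K<1$.

Convexity is not assumed. The conditions $\eta KL<1$ and $141\beta^2<1$, which hold in the analysis of Shen et al. (2026), imply $\gamma<1$.

**Assumption 2 (Distinct Curvatures).** The matrices $I-J_i(w)$ are separated at some point $w$ where each of them has its maximal rank.

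**Assumption 3 (Random Design).** In the least-squares model, $r\le d/2$ and $I-B_i=\sum_{a\in i}p_ae_ae_a^\top$ with $p_a\in(0,1)$. The orthonormal frames $(e_a)_{a\in i}$ are independent, uniformly distributed, and independent of the eigenvalues. Given the other eigenvalues, each $p_a$ falls in any interval of length $h$ with probability at most $\kappa\sqrt h$, where $\kappa\ge1$.

Assumption 3 is used only for the finite-sample bounds under noise. The next proposition gives natural cases in which Assumptions 2 and 3 hold.

**Proposition 2.**

*(a) Let $\mathcal V_i$ be the span of all gradients of $f_i$. Suppose that the Hessians $\nabla^2f_i(w)$ at some point are separated and have ranks $\dim\mathcal V_i$. Then Assumption 2 holds for all but countably many $\eta$ allowed by Assumption 1.*

*(b) The hypothesis of (a) holds for almost every tuple of symmetric matrices taken as the Hessians at $w$. It also holds for $f_i(w)=\frac1S\sum_j\ell_{ij}(\langle a_{ij},w\rangle)$ with $\ell_{ij}''(0)>0$, for almost all features $a_{ij}$.*

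*(c) Let the $X_i$ be independent standard Gaussian matrices conditioned on $\|X_i\|\le3\sqrt d$, with $S\le d/2$ and $\eta=S/(18dK)$. Then Assumption 3 holds with $\kappa=\mathcal O(d^3)$.*

### 4.3 Identification Analysis

We say that an observation *determines* an object if any two federations that satisfy the hypotheses and give that observation share the object. Clients are always determined up to order, and losses up to additive constants.

**Theorem 1.** *Under Assumptions 1 and 2, the pulse responses determine the local maps up to the translations*

$$\widetilde U_i(y)=U_i(y+\beta c_i)+c_i,\qquad\sum_ic_i=0.\tag{3}$$

*Moreover:*

*(a) If $\|\nabla f_i\|\le b\|\nabla f\|$ everywhere for all $i$, and $(b+1)\eta KL<1$, the pulse responses determine $f_1,\dots,f_C$.*

*(b) If the maximal ranks in Assumption 2 all equal $d$, the response determines $f_1,\dots,f_C$.*

**Remark 1.** The gradient condition in (a) is the global interpolation assumption of Shen et al. (2026), and it permits low-rank Hessians. Part (b) needs no bound on heterogeneity. Neither part restricts $C$, and $\beta$ may be arbitrarily small. In these cases secure aggregation hides only which client is which.

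**Theorem 2.** *Under Assumptions 1 and 2, consider an honest run with any $\sigma>0$ and $\sup_t\mathbb E\|w^t\|<\infty$. A rule that depends only on the public parameters computes all pulse responses from $(w^t)_{t\ge0}$ almost surely. Hence one run determines the local maps up to (3), and under the condition of Theorem 1(a) it determines every $f_i$.*

**Remark 2.** The noise does the probing for the observer. The moment condition holds whenever $\|U_i(y)\|\le\theta\|y\|+c$ with $\theta<1$. This is because the relaxation step is non-expansive on the stacked local models, apart from the added noise.

### 4.4 Round Complexity Analysis

This part concerns the least-squares model with $0<\beta\le1/2$.

**Theorem 3.** *Let $\sigma=0$. For every $w^\star$ and almost every $(X_1,\dots,X_C,w^0)$, the global models $w^0,\dots,w^{4n+1}$ of one honest run determine $f_1,\dots,f_C$.*

**Remark 3.** The reconstruction is explicit. When $S=1$, the loss $f_i$ gives the client's feature vector and label up to a common sign.

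Theorem 3 uses exact arithmetic. The next two theorems quantify the effect of noise.

**Theorem 4.** *Under Assumption 3, let $\ell=\lceil2n/d\rceil$, $\sigma>0$ and $\epsilon,\delta\in(0,1/2)$. There is an estimator that reads*

$$T=\widetilde{\mathcal O}\left(\Big(\frac{nd\kappa}{\beta\delta}\Big)^{c\ell}\epsilon^{-2}\right)$$

*global models of one honest run and, with probability at least $1-\delta$, outputs matrices with $\max_i\|\widehat B_{\pi(i)}-B_i\|\le\epsilon$ for some permutation $\pi$. Here $c$ is an absolute constant, and $\widetilde{\mathcal O}$ hides powers of $\log(1/\epsilon)$ and $\log(2+D/\sigma)$.*

**Remark 4.** The estimator uses one linear regression and two symmetric eigendecompositions, given $n$, $\kappa$ and a bound on $D/\sigma$. The Hessians follow from $A_i=(I-B_i^{1/K})/\eta$. The bound is polynomial when $n=\mathcal O(d)$, and it does not grow with $\sigma$.

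**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $S=1$, $d\ge2$, $n\le2^d$ and $k=\lfloor cn/(d\log n)\rfloor\ge1$. Let $I-B_a=p_ae_ae_a^\top$, where the $e_a$ are uniform on the unit sphere, the $p_a$ follow the arcsine law on $[1/4,3/4]$, and all are independent. Fix $w^0$ and $w^\star$, and suppose that*

$$T\le\frac{\beta^{-k}}{100(\sqrt d+D/\sigma)}.$$

*Then any estimator based on $w^0,\dots,w^T$ achieves*

$$\min_{\pi,\ \text{signs}}\ \frac1n\sum_a\|\widehat e_{\pi(a)}\pm e_a\|^2\le c$$

*with probability at most $1/4$.*

**Remark 5.** This prior satisfies Assumption 3 with $\kappa=2$. For fixed $\beta$, $d\le n\le 2^d$ and $D/\sigma$ polynomial in $n$, the number of rounds $T^\star$ needed for small constant error therefore obeys

$$\Omega\Big(\frac n{d\log n}\Big)-\mathcal O(\log n)\ \le\ \log T^\star\ \le\ \mathcal O\Big(\frac nd\log n\Big).$$

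**Discussion.** Theorem 1 concerns only the clients, so it applies whichever server optimizer is combined with RI. All results assume a fixed client set, a constant step size and exact local gradients, and we do not treat minibatch sampling. Theorem 2 is asymptotic, and our rates are proved only for least squares. Nothing here contradicts differential privacy, which requires bounded sensitivity and noise calibrated to the number of rounds. Theorem 4 shows that adding noise without bounding the sensitivity does not help.

## 5 Conclusion

RI leaves the messages of *FedAvg* unchanged in form, but it makes their average a record of all power sums of the local Jacobians. These power sums generically separate into individual clients, even for non-convex losses. For least squares, a passive observer needs a linear number of exact rounds, or a number of noisy rounds exponential in the load $n/d$. A privacy analysis of a federated method should therefore account for what the clients store as well as for what they send.

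## Appendix A. Proof of Identification

### A.1 Some Notations

Under Assumption 1, each gradient step is injective and $F_{i,w}$ is a $\gamma$-contraction. Since $\|\beta J_i\|\le\gamma$, the implicit function theorem shows that $R_i$ is analytic, with

$$\mathrm DR_i=(1+\beta)(I+\beta J_i)^{-1}J_i,\qquad U_i\circ Y_i=R_i.\tag{4}$$

The map $Y_i$ is onto. Indeed, for $w=(y+\beta U_i(y))/(1+\beta)$ the point $U_i(y)$ is fixed by $F_{i,w}$, so $Y_i(w)=y$.

### A.2 Some Important Lemmas

**Lemma 1 (Unmixing).** *If $P_1,\dots,P_C$ are separated, Algorithm 1 returns them.*

*Proof.* A matrix of rank $r_i$ with $r_i$ distinct nonzero eigenvalues is diagonalizable. Hence $N_k=\sum_ap_a^k\Pi_a$ and $\sum_kN_kz^{-k}=\sum_ap_a\Pi_a/(z-p_a)$. Distinct projectors of one matrix have product zero. For projectors of different matrices, the trace of the product is nonzero by definition. ∎

**Lemma 2 (Genericity).** *Let $P_i(\theta)$ be analytic on a connected open set, with ranks at most $r_i$. If they are separated with ranks $r_i$ at one point, then the same holds outside the zero set of a nonzero analytic function.*

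*Proof.* The monic polynomial $\chi_i(z)=\det(zI-P_i)/z^{d-r_i}$ has analytic coefficients. For a simple eigenvalue $p$, the adjugate of $pI-P_i$ is a nonzero multiple of the spectral projector. So separation with ranks $r_i$ is equivalent to

$$\operatorname{disc}\Big(z\prod_i\chi_i\Big)\prod_{i<j}\ \prod_{\chi_i(p)=0,\ \chi_j(p')=0}\operatorname{tr}\big(\operatorname{adj}(pI-P_i)\operatorname{adj}(p'I-P_j)\big)\ne0.$$

The left side is a polynomial symmetric in the roots of each $\chi_i$, so it is analytic in $\theta$. ∎

**Lemma 3 (Unique root).** *Under Assumption 1, $U_i$ determines $\nabla f_i$.*

*Proof.* Let $g=\mathrm{id}-\eta\nabla f_i$ and $\tilde g=\mathrm{id}-\eta\nabla\tilde f_i$ satisfy $g^{\circ K}=\tilde g^{\circ K}$. Place the origin at a stationary point of $f_i$, so that $\tilde g^{\circ K}(0)=0$. A step with nonzero gradient strictly decreases $\tilde f_i$, so $\tilde g(0)=0$.

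The matrices $\mathrm Dg(0)$ and $\mathrm D\tilde g(0)$ are positive definite and have the same $K$-th power. They are therefore equal, say to $B=\operatorname{diag}(b_1,\dots,b_d)$ in a suitable basis.

Suppose that $\tilde g\ne g$, and let $h$ be the lowest homogeneous term of $\tilde g-g$. By induction on $K$, the term of the same degree in $\tilde g^{\circ K}-g^{\circ K}$ is $\sum_{k<K}B^{K-1-k}h(B^kx)$. This operation multiplies the coefficient of $x^\alpha$ in $h_j$ by $\sum_kb_j^{K-1-k}(b^\alpha)^k>0$. The term is thus nonzero, a contradiction. ∎

### A.3 Proofs of Propositions 1 and 2

*Proposition 1.* For $K=1$ the aggregate is $w^t-\eta\nabla f(w^t)$. For least squares it is $w^\star+Q_1(w^t-w^\star)$.

Write $I-B_i=V_iV_i^\top$ and $V=(V_1,\dots,V_C)\in\mathbb R^{d\times n}$. For $n\le d$ this matrix generically has full column rank. Replacing $V$ by $VO$, with $O$ orthogonal and near the identity, gives an admissible federation with the same $Q_1$. Two choices of $O$ give the same $B_i$ exactly when they differ by a block-diagonal factor. The family therefore has dimension $\binom n2-C\binom r2=n(n-r)/2$. ∎

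*Proposition 2.* (a) Since $y-U_i(y)\in\mathcal V_i$, the rank of $I-J_i$ never exceeds $\dim\mathcal V_i$. The matrix $(I-J_i(w))/(\eta K)$ is analytic in $\eta$ on the interval where $|\eta|L<1$ and $\beta(1+|\eta|L)^K<1$. At $\eta=0$ it equals $\nabla^2f_i(w)$. Apply Lemma 2 in the variable $\eta$.

(b) Separated positive semidefinite matrices of any positive ranks exist: take distinct eigenvalues and independent random frames. Lemma 2 then gives the first claim. For the second, $\nabla^2f_i(0)=\frac1S\sum_j\ell_{ij}''(0)a_{ij}a_{ij}^\top$ can be any positive semidefinite matrix of rank $\min(S,d)$, and $\dim\mathcal V_i\le\min(S,d)$. Apply Lemma 2 in the features.

(c) Rotation invariance gives the claim about the frames. List each client's singular values in random order. Given the others, a singular value $s\in[0,3\sqrt d]$ has density proportional to $|q(s)|e^{-s^2/2}$, where $q(s)=s^{d-S}\prod_b(s^2-s_b^2)$ has degree at most $2d$.

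On a subinterval $\mathcal I$ of length $1/(3\sqrt d)$, the exponential varies by a factor at most $e$. Markov's polynomial inequality gives $\max_{\mathcal I}|q|\le\mathcal O(d^2)|\mathcal I|^{-1}\int_{\mathcal I}|q|$. So the density is $\mathcal O(d^{5/2})$.

Finally, $p=1-(1-s^2/(18dK))^K$ satisfies $\mathrm dp/\mathrm d(s^2)\ge1/(36d)$. An interval of length $h$ for $p$ thus corresponds to one of length at most $6\sqrt{dh}$ for $s$. ∎

### A.4 Proof of Theorem 1

Take two federations with the same pulse responses. By Lemma 2, both are separated at almost every $w$. At each such point, (2) and Lemma 1 give a permutation $\pi$ with $\widetilde J_{\pi(i)}(w)=J_i(w)$ for all $i$. Some permutation works on a set of positive measure, and hence everywhere by analyticity. Relabel so that it is the identity.

By (4), $\widetilde R_i=R_i+c_i$ for constant vectors $c_i$. They sum to zero because $\Psi_0(w,w)=\frac1C\sum_iR_i(w)$. Then $\widetilde Y_i=Y_i-\beta c_i$, and (3) follows from (4) and the surjectivity of $Y_i$. By Lemma 3, it remains to prove that all $c_i$ vanish in cases (a) and (b).

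**Case (a).** Let $w$ be a stationary point of $\tilde f$. It is stationary for every $\tilde f_i$, so $\widetilde R_i(w)=w$. Consequently $\frac1C\sum_iR_i(w)=w$.

Let $y_{i,0}=Y_i(w),\dots,y_{i,K}=R_i(w)$ be the local iterates in the first federation, and put $g_{\max}=\max_{i,\,k<K}\|\nabla f_i(y_{i,k})\|$. The point $w$ is a convex combination of $y_{i,0}$ and $y_{i,K}$, so $\|y_{i,k}-w\|\le\eta Kg_{\max}$. Also

$$\eta\sum_{i,\,k<K}\nabla f_i(y_{i,k})=\sum_i\big(Y_i(w)-R_i(w)\big)=(1+\beta)\sum_i\big(w-R_i(w)\big)=0.$$

Smoothness now gives $\|\nabla f(w)\|\le\eta KLg_{\max}$, and therefore

$$g_{\max}\le b\|\nabla f(w)\|+\eta KLg_{\max}\le(b+1)\eta KLg_{\max}.$$

Hence $g_{\max}=0$. Thus $R_i(w)=w$ and $c_i=0$.

**Case (b).** Choose $w$ at which the matrices $I-J_i(w)$ are separated with rank $d$, and broadcast it in every round. By (3), $z_i^t=\tilde x_i^t-c_i$ satisfies $z_i^{t+1}=F_{i,w}(z_i^t)$. Put $\delta_i^t=x_i^t-z_i^t$. Then $\delta_i^0=c_i$, and equality of the responses gives $\sum_i\delta_i^t=0$ for every $t$.

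Suppose that some $c_i\ne0$. By injectivity, the stacked vector $\delta^t$ is never zero. Both $x_i^t$ and $z_i^t$ converge to $R_i(w)$, so $\delta_i^{t+1}=(-\beta J_i(w)+o(1))\delta_i^t$. Any limit point $v$ of $\delta^t/\|\delta^t\|$ therefore satisfies $\sum_iJ_i(w)^kv_i=0$ for all $k\ge0$.

The matrices $J_i(w)$ have pairwise disjoint spectra. For each $i$, some polynomial maps $J_i(w)$ to $I$ and the other matrices to $0$. So every $v_i$ is zero, contradicting $\|v\|=1$. ∎

### A.5 Proof of Theorem 2

Let $\rho_t=\sum_{s<t}\gamma^{t-s}\|w^s\|$. Unrolling (1) gives $\|x_i^t\|\le c(1+\rho_t)$ for $t\ge1$ and a constant $c$. By Fatou's lemma, $\liminf_t\rho_t<\infty$ almost surely.

Fix $k$, rational points $v,w$, and integers $m>k$ and $\bar\rho\ge1$. Call round $t$ a *hit* if

- $\rho_{t-m}\le\bar\rho$;
- $\|w^{t-k}-v\|\le1/m$;
- $\|w^s-w\|\le1/m$ for all other $s\in[t-m,t]$.

Whether $t$ is a hit depends only on $w^0,\dots,w^t$.

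On the event $\rho_s\le\bar\rho$, the states $x_i^s$ lie in a fixed bounded set. Gaussian densities are bounded below on bounded sets. So on this event, given $w^0,\dots,w^{s-1}$, the probability that $s+m$ is a hit is at least a positive constant. Apply the conditional Borel–Cantelli lemma along each residue class of $s$ modulo $m+1$. It gives infinitely many hits almost surely on $\{\liminf_t\rho_t<\bar\rho\}$.

At a hit, compare each client with a copy that starts from $R_i(w)$ at time $t-m$ and receives the exact pulse. Contraction gives

$$\|\bar x^{t+1}-\Psi_k(v,w)\|\le c'(\bar\rho\gamma^m+1/m),$$

with $c'$ independent of $m$ and $t$. The noise $\xi^{t+1}$ is independent of $w^0,\dots,w^t$, so its average over successive hits tends to zero by the martingale strong law. Every limit point of the average of $w^{t+1}$ over the hits thus obeys the same bound.

These statements hold simultaneously for the countably many choices of parameters. The observer picks an integer $\bar\rho>\liminf_t\rho_t$, lets $m\to\infty$, and extends to all $v,w$ by continuity. Theorem 1 gives the remaining claims. ∎

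## Appendix B. Proof of Round Complexity

### B.1 Some Notations

Let $h^t=w^t-w^\star$ and $H_k=(1+\beta)(-\beta)^kQ_{k+1}$. Unrolling (1) gives

$$h^{t+1}=\sum_{k=0}^tH_kh^{t-k}+(-\beta)^{t+1}Q_{t+1}h^0+\sigma\xi^{t+1},\qquad\sum_{k\ge m}\|H_k\|\le3\beta^m.\tag{5}$$

Put

$$B=\operatorname{diag}(B_1,\dots,B_C),\qquad E=C^{-1/2}(I,\dots,I)^\top,\qquad M=(1+\beta)EE^\top-\beta I.$$

With $\xi^0=0$, the vector $\mathbf x^t=C^{-1/2}(x_i^t-w^\star)_i$ satisfies

$$\mathbf x^{t+1}=BM\mathbf x^t+(1+\beta)\sigma BE\xi^t,\qquad h^t=E^\top\mathbf x^t+\sigma\xi^t.$$

Since $\|BM\|\le1$, we obtain

$$\mathbb E\|h^t\|^2\le D^2+3\sigma^2dt.\tag{6}$$

### B.2 Proof of Theorem 3

**Spectral form.** We have $h^t=G_th^0$ with $G_t=E^\top(BM)^tE$. The matrix $Z=B^{1/2}MB^{1/2}$ is symmetric and invertible. Since $ME=E$,

$$G_t=E^\top B^{1/2}Z^{t-1}B^{1/2}E\qquad(t\ge0).$$

From $-\beta I\preceq M\preceq I$ and $B\preceq I$, the spectrum of $Z$ lies in $[-\beta,1]$. The equality cases describe the two endpoints. An eigenvector $v$ for $-\beta$ has $E^\top B^{1/2}v=0$. The eigenvectors for $1$ are the vectors $Eu$ with $u\in\bigcap_i\ker A_i$.

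Let $\Pi_0$ be the orthogonal projector onto this common kernel. Let $(\lambda_j,v_j)$ be orthonormal eigenpairs with $\lambda_j\in(-\beta,1)$, and put $u_j=E^\top B^{1/2}v_j$. Then $\Pi_0u_j=0$ and

$$G_t=\Pi_0+\sum_j\lambda_j^{t-1}u_ju_j^\top.\tag{7}$$

Eigenvectors of $M$ in $\ker(I-B)$ are eigenvectors of $Z$. This kernel has codimension $n$ and $M$ has two eigenspaces, so the sum has at most $2n$ terms.

**The $\lambda_j$ are generically distinct.** The number of distinct eigenvalues of $BM$ is the rank of the Hankel matrix $(\operatorname{tr}(BM)^{j+k})_{0\le j,k<Cd}$. Its entries are polynomials in the data, so this number is maximal for almost all data. Take such data, with every $X_i$ of rank $r$.

Suppose that $\lambda\in(-\beta,1)$ is a multiple eigenvalue, and let $x\ne0$ lie in $\mathcal K=\ker(M-\lambda B^{-1})$. Then $Bx\ne x$, because $\lambda$ is not an eigenvalue of $M$. So $e^\top x\ne0$ for some unit eigenvector $e$ of $B$ that is supported on one block and has eigenvalue below $1$.

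Changing one singular value of the data replaces $B^{-1}$ by $B^{-1}+\varepsilon ee^\top$. If $(M-\lambda B^{-1}-\lambda\varepsilon ee^\top)y=0$, multiplying by $x^\top$ gives $e^\top y=0$. The new kernel is therefore $\mathcal K\cap e^\perp$. For small $\varepsilon\ne0$, the eigenvalue $\lambda$ persists with lower multiplicity and a new one appears near it. This contradicts maximality.

**Reconstruction.** For almost every $w^0$, we have $\langle u_j,h^0\rangle\ne0$ whenever $u_j\ne0$. By (7),

$$w^t=w^\infty+\sum_j\lambda_j^{t-1}z_j,\qquad z_j=\langle u_j,h^0\rangle u_j,\qquad w^\infty=w^\star+\Pi_0h^0.$$

This exponential sum has at most $2n+1$ nodes. Two such sums that agree at $4n+2$ consecutive times coincide, by the Vandermonde determinant. So the observer knows $w^\infty$ and every pair $(\lambda_j,z_j)$ with $z_j\ne0$, and computes

$$u_ju_j^\top=\frac{z_jz_j^\top}{\langle z_j,w^0-w^\infty\rangle}.$$

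The identity $G_0=I$ then gives $\Pi_0$. One trajectory has thus revealed all the matrices $G_t$.

By (5),

$$G_{t+1}=\sum_{k<t}H_kG_{t-k}+(-\beta)^tQ_{t+1},$$

which yields $Q_1,Q_2,\dots$ in turn. By Lemma 2 the matrices $I-B_i$ are separated for almost all data, so Lemma 1 returns them. Finally, $A_i=(I-B_i^{1/K})/\eta$ and $f_i(w)=\frac12(w-w^\infty)^\top A_i(w-w^\infty)$. ∎

### B.3 Some Important Lemmas

We use two published inequalities.

- **Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let the vectors $z_j$ be predictable, let the scalars $\zeta_j$ be adapted and conditionally standard Gaussian, and put $\Gamma=\sum_jz_jz_j^\top$. For fixed $\lambda>0$, with probability at least $1-\delta$,
$$\Big\|\sum_j\zeta_jz_j\Big\|^2_{(\Gamma+\lambda I)^{-1}}\le\log\det(I+\Gamma/\lambda)+2\log(1/\delta).$$
- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $\nu\times\nu$ matrices of norm at most $R$ whose means sum to $\mu I$. Their sum is at least $\mu I/2$, except with probability at most $\nu e^{-\mu/(8R)}$.

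**Lemma 4 (Estimated power sums).** *Let $\Lambda^2=(T+1)(D^2/\sigma^2+3dT)/\delta$ and $m=2\ell+\lceil\log_2(\Lambda T)\rceil$. There is an absolute constant $c$ such that, if $T\ge cm^2d\log\Lambda$, linear regression gives*

$$\max_{k<2\ell}\|\widehat H_k-H_k\|_F\le c\,dm\sqrt{\log\Lambda/T}$$

*with probability at least $1-3\delta$.*

*Proof.* Let $J=\lfloor(T-1)/(2m)\rfloor$ and $y_j=(w^{jm},\dots,w^{jm-m+1})$ for $1\le j\le2J$. Regress $w^{jm+1}$ on $z_j=(1,y_j)$. The fitted slopes are unchanged by shifting and rescaling the run, so we may take $w^\star=0$ and $\sigma=1$. By (6) and Markov's inequality, $\sum_{t\le T}\|w^t\|^2\le\Lambda^2$ except with probability $\delta$.

Condition on the run up to time $(2j-1)m$. By (5), the next $m$ noise vectors are an invertible affine function of $y_{2j}$, whose linear part has norm at most $4$. So $y_{2j}$ is conditionally Gaussian with covariance at least $I/16$.

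For a fixed unit vector $v$, the event $|\langle v,y_{2j}-y_{2j-1}\rangle|\ge1/8$ thus has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, it occurs at least $J/4$ times, except with probability $e^{-J/8}$. Take a union bound over a $1/(32\Lambda)$-net of size at most $(96\Lambda)^{md}$. Except with a further probability $\delta$, every $\theta=(a,v)$ satisfies

$$\theta^\top\Gamma\theta\ge\frac12\sum_{j\le J}\langle v,y_{2j}-y_{2j-1}\rangle^2\ge\frac J{2048}\|v\|^2.\tag{8}$$

Since $a^2\le2\langle\theta,z_1\rangle^2+2\Lambda^2\|v\|^2$ and $J\ge2048$, we also have $\Gamma\succeq I/(5\Lambda^2)$.

The terms of (5) omitted by the regression have norm at most $4\cdot2^{-m}\Lambda\le4/T$. Apply the self-normalized bound to each of the $d$ output coordinates, with $\lambda=1/(5\Lambda^2)$ and failure probability $\delta/d$. Each coordinate's parameter error then has $\Gamma$-norm $\mathcal O(\sqrt{md\log\Lambda})$. Using (8) and summing over the coordinates proves the claim. ∎

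**Lemma 5 (Conditioning).** *Under Assumption 3, let $g=(\delta/(4\kappa n^2d))^2$. Let $V\in\mathbb R^{\ell d\times n}$ have columns*

$$v_a=\sqrt{p_a}\,(e_a,\ p_ae_a,\ \dots,\ p_a^{\ell-1}e_a).$$

*With probability at least $1-5\delta$, all of the following hold:*

- *$p_a\ge g$, and $|p_a-p_b|\ge g$ for $a\ne b$;*
- *$|\langle e_a,e_b\rangle|\ge g$ whenever $a$ and $b$ belong to different clients;*
- *$\sigma_{\min}(V)\ge g^{2\ell}$.*

*Proof.* Let $e$ be a uniform unit vector in a space of dimension at most $d$, and let $u$ be a fixed unit vector in that space. Then $\Pr(|\langle u,e\rangle|<g)\le g\sqrt d$. Together with Assumption 3, union bounds give the first two claims except with probability $3\delta$.

For the third, fix $a$ and condition on all other pairs $(p_b,e_b)$. Then $e_a$ is independent of $p_a$ and uniform on the sphere of a subspace $\mathcal W$ with $\dim\mathcal W=d-r+1>d/2$. Since $\ell\dim\mathcal W>n$, there is a $\mathcal W$-valued polynomial $q$ of degree less than $\ell$, with unit coefficient vector, such that $\langle q(p_b),e_b\rangle=0$ for all $b\ne a$.

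Some coordinate $q_1$ of $q$ has coefficient norm at least $d^{-1/2}$. Except with probability $\ell\kappa\sqrt{2g}\le\delta/n$, the point $p_a$ is at distance at least $g$ from every complex root $z$ of $q_1$. In that case

$$|p_a-z|\ge\max(g,|z|-1)\ge\frac g3(1+|z|).$$

The coefficient norm of a monic polynomial is at most $\prod_z(1+|z|)$, so $\|q(p_a)\|\ge d^{-1/2}(g/3)^{\ell-1}$. Except with a further probability $\delta/n$, we have $|\langle q(p_a),e_a\rangle|\ge g\|q(p_a)\|$.

The coefficient vector of $q$ is orthogonal to every column other than $v_a$. Hence $v_a$ is at distance at least $g^{3/2}d^{-1/2}(g/3)^{\ell-1}$ from their span. Finally, $\sigma_{\min}(V)$ is at least $n^{-1/2}$ times the least of these distances, and this is at least $g^{2\ell}$. ∎

### B.4 Proof of Theorem 4

Work on the events of Lemmas 4 and 5, and put $s=g^{2\ell}$. For $1\le k\le2\ell$, the matrices

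$$N_k=\sum_ap_a^ke_ae_a^\top=C\sum_{j=0}^k\binom kj(-1)^jQ_j$$

are known up to Frobenius error

$$\zeta=C(2/\beta)^{2\ell}\cdot c\,dm\sqrt{\log\Lambda/T}.$$

Form the block Hankel matrices

$$\mathcal H_1=(N_{j+k+1})_{0\le j,k<\ell}=VV^\top,\qquad\mathcal H_2=(N_{j+k+2})_{0\le j,k<\ell}=V\operatorname{diag}(p_a)V^\top.$$

Let $\varphi(x)=\max(x,s^2)^{-1/2}$ and $\Omega=\varphi(\mathcal H_1)$. Since $\sigma_{\min}(V)\ge s$, the vectors $o_a=\Omega v_a$ are orthonormal, and

$$\Omega\mathcal H_2\Omega=\sum_ap_ao_ao_a^\top.$$

The top $n$ eigenpairs of this matrix give $p_a$ and $\pm o_a$. Normalizing the first block of $\Omega^{-1}o_a$ gives $\pm e_a$.

Apply the same steps to the symmetrized estimates. Both $\varphi$ and $1/\varphi$ are $s^{-3}$-Lipschitz, and a scalar Lipschitz function acts on symmetric matrices with the same constant in Frobenius norm. We also have $\|\mathcal H_1\|,\|\mathcal H_2\|\le n\ell\le1/s$ and $\|\Omega\|\le1/s$, and the relevant eigenvalue gaps are at least $g$. By the Weyl and Davis–Kahan theorems, there is an absolute constant $c'$ such that $\zeta\le s^{c'}$ leads to errors at most $\zeta s^{-c'}$ in all $p_a$ and $\pm e_a$.

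Choose $T$ so that these errors are below $\epsilon g/(10n)$. The stated order of $T$ suffices. Then $a\ne b$ belong to the same client exactly when $|\langle\widehat e_a,\widehat e_b\rangle|<g/2$. Output $I-\sum_a\widehat p_a\widehat e_a\widehat e_a^\top$ for each group, and replace $\delta$ by $\delta/8$. ∎

### B.5 Proof of Theorem 5

The condition $k\ge1$ forces $d\le n$ and makes $n$ large when $c$ is small.

**The run sees only $k$ power sums.** Compare (5) with the process obtained by deleting every term that contains some $Q_j$ with $j>k$. Under the true law, the deleted terms have mean square at most $16\beta^{2k}(D^2+3\sigma^2dT)$ in each round, by (5) and (6). The chain rule bounds the Kullback–Leibler divergence by

$$8T\beta^{2k}(D^2/\sigma^2+3dT)\le0.0024.$$

By Pinsker's inequality, the total variation distance is below $0.04$. It therefore suffices to show that an estimator given $(p_a)$ and the exact matrices $Q_1,\dots,Q_k$ succeeds with probability at most $0.2$. We may take it to be deterministic.

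**These power sums form a submersion.** Let $\phi_0,\dots,\phi_k$ be the orthonormal Chebyshev polynomials of the arcsine law, so that $|\phi_j|\le\sqrt2$ on its support. Define, on the product of the $n$ spheres,

$$\Theta(e_1,\dots,e_n)=\Big(\sum_a\phi_j(p_a)(e_ae_a^\top-I/d)\Big)_{j=0}^k.$$

Given $(p_a)$, the value of $\Theta$ determines $Q_1,\dots,Q_k$. It lies in the space of $(k+1)$-tuples of traceless symmetric matrices, whose dimension satisfies $\nu\le2kd^2\le2cnd/\log n$.

For such a tuple $W$, write $W(p)=\sum_j\phi_j(p)W_j$. The spherical gradient of $\langle W,\Theta\rangle$ has squared norm

$$4\sum_a\Big(\|W(p_a)e_a\|^2-(e_a^\top W(p_a)e_a)^2\Big).$$

Each bracket is a positive semidefinite form in $W$, bounded by $2(k+1)\|W\|^2$. Its mean is

$$\Big(\frac1d-\frac2{d(d+2)}\Big)\|W\|^2=\frac{\|W\|^2}{d+2}.$$

By the matrix Chernoff bound, all $\nu$ singular values of $\mathrm D\Theta$ are at least $1$, except with probability $\nu e^{-n/(64kd)}\le n^{2-1/(64c)}\le0.1$. Call the configurations with this property *regular*.

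**The success set is small.** Fix $(p_a)$, and let $\mathcal E$ be the set of regular configurations on which the estimator succeeds. Put $u=n(d-1)-\nu\ge nd/3$. The image of $\Theta$ has volume at most $(3n)^\nu$. The coarea formula gives

$$\operatorname{vol}(\mathcal E)\le(3n)^\nu\sup_y\operatorname{vol}_u\big(\mathcal E\cap\Theta^{-1}(y)\big).$$

The estimator is constant on each slice $\mathcal E\cap\Theta^{-1}(y)$. So the slice lies in $2^nn!$ balls of radius $\sqrt{cn}$ in $\mathbb R^{nd}$. It also consists of regular solutions of $n+\nu$ quadratic equations.

By the Cauchy–Binet formula, the Jacobians of the $\binom{nd}u$ coordinate projections of a slice onto $\mathbb R^u$ sum to at least $1$ at each point. By Bézout's theorem, a point of $\mathbb R^u$ has at most $2^{n+\nu}$ preimages at which the projection's Jacobian is nonzero. The unit ball of $\mathbb R^u$ has volume at most $(2\pi e/u)^{u/2}$. The area formula therefore gives

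$$\operatorname{vol}_u\big(\mathcal E\cap\Theta^{-1}(y)\big)\le2^nn!\,(2nd)^{n+\nu}\,(52c/d)^{u/2}.$$

The product of the spheres has volume at least $(4/d)^{n(d-1)/2}=(4/d)^{(u+\nu)/2}$. Hence

$$\Pr(\mathcal E)\le(3n\sqrt d)^\nu\,2^nn!\,(2nd)^{n+\nu}\,(13c)^{u/2}\le e^{c''nd}(13c)^{nd/6}.$$

Here $c''$ is an absolute constant, because $\log n\le d$ and $\nu\log n\le2cnd$. For small $c$ the bound is below $0.1$. The total success probability is then at most $0.04+0.1+0.1<1/4$. ∎
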